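\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{\chi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TC}{\mathsf{T}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp thresholds for the cost of left truncation and right censoring in functional relative error regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations have suggested that relative error regression suffers less than mean regression from left truncation and right censoring. We determine how far this can be true. The cost of either mechanism is the factor by which it multiplies the local asymptotic minimax sample size at a given curve. We assume independent truncation and censoring that hide no part of the support, and a continuous conditional lifetime law with support $[a,b]\subset(0,\infty)$. Let $r$ be its relative error regression value. If $b\le 2r$, truncation costs relative error regression at least as much as mean regression, for all such truncation and censoring laws, and we find the best bounds on the ratio of the costs. If $b>2r$, the infimum of this ratio is zero. When only one mechanism is present, truncation costs relative error regression at least as much, and censoring at most as much, provided that $b/r\le 3+2\sqrt2$. This threshold is sharp, but it is not needed for lifetimes that are new better than used in expectation.
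\end{abstract}

\section{Introduction}

Let a positive lifetime $Y$ be explained by a curve $\bx$ with values in a semi-metric space $(\mathcal F,d)$, as in \cite{FV}. The best predictor for squared error is $m(\chi)=\E[Y\mid\bx=\chi]$. For squared relative error it is, by \cite{PS},
\[
r(\chi)=\frac{\E[Y^{-1}\mid\bx=\chi]}{\E[Y^{-2}\mid\bx=\chi]}.
\]
Kernel estimators of $r$ with a functional covariate were studied in \cite{DHLR} for complete data, in \cite{ADLR} under truncation and in \cite{FAAR} under censoring. See \cite{BOR} for censored data with a finite-dimensional covariate.

Boucetta, Guessoum and Ould-Said \cite{BGO} treat left truncated and right censored (LTRC) data. Their rates are those of complete data, so the effect of the two mechanisms lies in the constants. From a simulation they conclude that their estimator is less affected than the Nadaraya--Watson estimator by both censoring and truncation. One would like to strengthen their theorems by proving such an advantage.

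The aim of this paper is to find the limits of that improvement. We work at a fixed curve, where the lifetime has a continuous law with support $[a,b]\subset(0,\infty)$, under the independence and positivity conditions of Section~\ref{s:model}. The cost of a mechanism is the factor by which it multiplies the sample size that a locally optimal estimator needs asymptotically. The main result is a lower bound opposite to the one suggested by the simulation. When $b\le 2r$, \emph{no} pair of truncation and censoring laws makes truncation cheaper for $r$ than for $m$. The full comparison is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Mechanism added & Statement, for all designs & When it holds\\
\hline
Truncation, to censored data & cost for $r$ $\ge$ cost for $m$ & if and only if $b\le 2r$\\
Truncation, to complete data & cost for $r$ $\ge$ cost for $m$ & if $b/r\le 3+2\sqrt2$ (sharp)\\
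Censoring, to complete data & cost for $r$ $\le$ cost for $m$ & if $b/r\le 3+2\sqrt2$ (sharp)\\
Censoring, to truncated data & cost for $r$ $\le$ cost for $m$ & for no lifetime law\\
\hline
\end{tabular}
\end{center}

The two middle rows also hold, whatever $b/r$, for laws that are new better than used in expectation. They apply as well to the weighted kernel estimator of \cite{BGO} and its Nadaraya--Watson counterpart.

These are efficiency bounds over whole classes of laws, in the tradition of Hodges and Lehmann \cite{HL} and of van Zwet's comparisons by convex transformations \cite{vZ}. Influence functions and efficiency of $M$-estimators for LTRC regression were studied by Lai and Ying \cite{LY}. We know of no earlier theorem that orders the losses of two regression functionals over all truncation and censoring laws. The reduction of sample sizes to a variance (Proposition~\ref{p:n}) is a tool built from standard ideas: information operators \cite{BKRW}, augmented inverse weighting \cite{RR}, and least favourable pairs \cite{Do,AK}. The contribution lies in the inequalities for this variance. With both mechanisms present it is defined only through an integral equation, which we control by a maximum principle.

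Section~\ref{s:model} describes the model and Section~\ref{s:cost} defines the costs. The main results are stated in Sections~\ref{s:both} and~\ref{s:one}. Section~\ref{s:sim} relates them to the simulation of \cite{BGO}. All proofs are in Section~\ref{s:proofs}.

\section{LTRC model}\label{s:model}

The pair $(\bx,Y)$, the truncation time $T$ and the censoring time $S$ are independent. The distribution functions of $T$ and $S$ are $L$ and $G$, and $\bar G=1-G$. Put $Z=\min(Y,S)$ and $\delta=\one_{\{Y\le S\}}$. We observe $n$ independent copies of $(\bx,Z,T,\delta)$ conditioned on $T\le Z$, an event of probability $\alpha=\alpha(L,G)$. Expectation is written $\E$ before this conditioning and $\mathbf E$ after it.

Fix a curve $\chi$. Throughout, $F$ is the \emph{conditional} distribution function of $Y$ at $\chi$, and $\bar F=1-F$. We use the following assumptions.

\begin{itemize}
\item[A1.] $F$ is continuous and its support is an interval $[a,b]$ with $0<a<b<\infty$.
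\item[A2.] $L$ and $G$ are continuous, $G(b)<1$, and there is $a_0\in(0,a]$ with $G(a_0)=0$ and $L(a_0)>0$.
\item[A3.] Under a reference law $P_0$ of $(\bx,Y)$, the probability $\phi(h)=P_0(d(\bx,\chi)\le h)$ is positive for $h>0$ and tends to $0$ with $h$. The conditional law of $Y$ equals $F$ on a ball $\mathcal N$ around $\chi$, and $P_0(Y>b)>0$.
\end{itemize}

A pair $(L,G)$ satisfying A2 is called a \emph{design}. We include $L=1$ (no truncation) and $G=0$ (no censoring).

\begin{remark}
The positivity conditions correspond to the support conditions $a_L<a_H$ and $b<b_H$ of \cite{BGO}. The condition $P_0(Y>b)>0$ says that some other curves allow longer lifetimes. It is used only to estimate $L$ and $G$. Nothing is assumed about the speed at which $\phi$ decreases.
\end{remark}

\section{Construction of the costs}\label{s:cost}

Each target has the form $\theta=\int yu(y)\,dF/\int u\,dF$, with $u=1$ for $\theta=m$ and $u(y)=y^{-2}$ for $\theta=r$. We have $a<r<m<b$. The influence function is $\psi_\theta(y)=u(y)(y-\theta)/\int u\,dF$, so that
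\[
\psi_m(y)=y-m,\qquad \psi_r(y)\propto\frac{y-r}{y^2},\qquad \psi_r'(y)\propto\frac{2r-y}{y^3}.
\]
For a bounded measurable $g$ on $[a,b]$ and $z<b$, let $\tilde g(z)=\int_z^b g\,dF/\bar F(z)$. Define
\begin{equation}\label{e:J}
(Jg)(y)=L(y)\bar G(y)g(y)+\int_0^y L\tilde g\,dG,\qquad y\in[a,b].
\end{equation}
Lemma~\ref{l:dual} shows that $J$ is invertible. We set
\[
V(\psi;L,G)=\int\psi\,J^{-1}\psi\,dF,\qquad V_\theta(L,G)=V(\psi_\theta;L,G).
\]

This variance determines the sample size that is needed. Fix $C>0$, $k\in(0,1]$ and $\beta\in(0,1/2)$, and let $z_\beta$ be the upper $\beta$-quantile of the standard normal law. For $\nu>0$, consider all models $(P,L',G')$ such that:
\begin{itemize}
\item the law $P$ of $(\bx,Y)$ satisfies $|dP/dP_0-1|\le\nu$;
\item its regression function satisfies $|\theta_P(x)-\theta_P(x')|\le Cd^k(x,x')$ on $\mathcal N$;
\item $(L',G')$ is a design within $\nu$ of $(L,G)$ in supremum norm, with $G'(a_0)=0$.
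\end{itemize}
Let $n_\theta(\eps,\nu)$ be the least $n$ for which there is an estimator $\hat\theta$ such that each of the events $\hat\theta\ge\theta_P(\chi)+\eps$ and $\hat\theta\le\theta_P(\chi)-\eps$ has probability at most $\beta$ in all these models. As usual in local minimax theory, $\hat\theta$ may depend on the centre $(P_0,L,G)$.

\begin{proposition}\label{p:n}
Let A1--A3 hold and put $K_\eps(x)=(\eps-Cd^k(x,\chi))_+$. For $\theta\in\{r,m\}$,
\[
\lim_{\nu\to0}\ \limsup_{\eps\to0}\ \left|\frac{n_\theta(\eps,\nu)\,\E K_\eps^2(\bx)}{z_\beta^2\,\alpha(L,G)\,V_\theta(L,G)}-1\right|=0,
\]
where $\E$ and $\alpha$ are computed under $P_0$.
\end{proposition}

The factors by which truncation and censoring multiply the sample size are therefore
\[
\TC_\theta(L,G)=\frac{\alpha(L,G)V_\theta(L,G)}{V_\theta(1,G)},\qquad
\CC_\theta(L,G)=\frac{\alpha(L,G)V_\theta(L,G)}{\alpha(L,0)V_\theta(L,0)}.
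\]
We call them the \emph{cost of truncation} and the \emph{cost of censoring}. The factors $\alpha$ cancel in $\TC_r/\TC_m$ and $\CC_r/\CC_m$. These ratios depend only on $(F,L,G)$, and not on the smoothness or on the geometry of $\mathcal F$.

\begin{remark}\label{r:w}
With the true weights, the estimator of \cite{BGO} and its Nadaraya--Watson counterpart are
\[
\frac{\sum_iK_i\delta_iZ_iu(Z_i)/(L\bar G)(Z_i)}{\sum_iK_i\delta_iu(Z_i)/(L\bar G)(Z_i)},\qquad K_i=K\big(d(\bx_i,\chi)/h\big),
\]
where $K$ lies between two positive constants on its support $[0,1]$. Let $h\to0$ and $n\phi(h)\to\infty$. By Lindeberg's theorem these estimators are asymptotically normal under $P_0$, with variance
\[
\frac{\E K_1^2}{n(\E K_1)^2}\,\alpha\,U_\theta(L,G),\qquad U_\theta(L,G)=\int\frac{\psi_\theta^2}{L\bar G}\,dF.
\]
Since $\phi(h)\to0$, weights estimated with uniform error $O_P(n^{-1/2})$ give the same limit. We write $\TC^w_\theta$ and $\CC^w_\theta$ for the costs defined with $U_\theta$ in place of $V_\theta$. Without censoring $U_\theta=V_\theta$, so $\TC_\theta^w(L,0)=\TC_\theta(L,0)$.
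\end{remark}

\section{Truncation and censoring together}\label{s:both}

The first theorem decides, for each lifetime law, whether truncation can be cheaper for relative error regression.

\begin{theorem}\label{t:1}
Let $F$ satisfy A1.
\begin{enumerate}
\item[(i)] If $b\le2r$, then for every design
\[
1\le\frac{\TC_r(L,G)}{\TC_m(L,G)}\le\left(\frac{(2r-a)\,b^3}{(2r-b)\,a^3}\right)^2.
\]
For each such $F$, the two bounds are the infimum and the supremum over all designs. The upper one is read as $+\infty$ when $b=2r$.
\item[(ii)] If $b>2r$, the infimum of $\TC_r(L,G)/\TC_m(L,G)$ over all designs is $0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The infimum takes only the values $1$ and $0$. It changes when the support passes $2r$, the point where $\psi_r$ begins to decrease. Every law with $b\le2a$ falls under (i). The proof of the lower bound uses only that $\psi_r$ is continuously differentiable, nondecreasing and concave. It therefore applies to the harmonic mean, $u(y)=1/y$, on every interval $[a,b]\subset(0,\infty)$.
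\end{remark}

One might expect censoring always to favour $r$, since it removes the large responses to which $r$ gives little weight. For truncated data this fails for every lifetime law.

\begin{theorem}\label{t:2}
For every $F$ satisfying A1, the supremum over all designs satisfies
\[
\sup_{L,G}\frac{\CC_r(L,G)}{\CC_m(L,G)}\ge\left(\frac{(2r-a)(m-a)}{a\,(r-a)}\right)^2>1.
\]
\end{theorem}

\section{One mechanism at a time}\label{s:one}

With a single mechanism, the comparison extends well into the region where $\psi_r$ is neither increasing nor concave. For $\kappa\ge1$ put
\[
M(\kappa)=\max\left\{1,\frac{(\kappa-1)^2}{4\kappa}\right\}.
\]
Then $M(\kappa)=1$ exactly when $\kappa\le3+2\sqrt2$.

\begin{theorem}\label{t:3}
\begin{enumerate}
\item[(i)] Let $F$ satisfy A1 and let $M=M(b/r)$. For every design,
\begin{equation}\label{e:three}
\frac{\TC_r(L,0)}{\TC_m(L,0)}\ge\frac1{M^2},\qquad
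\frac{\CC_r(1,G)}{\CC_m(1,G)}\le M^2,\qquad
\frac{\CC^w_r(1,G)}{\CC^w_m(1,G)}\le M^2.
\end{equation}
\item[(ii)] Let $F$ satisfy A1. Then \eqref{e:three} holds with $M=1$, whatever $b/r$, if $Y\sim F$ satisfies
\begin{equation}\label{e:age}
\E[Y-t\mid Y>t]\le m\qquad\text{whenever }4r\le t<b.
\end{equation}
\item[(iii)] Let $\kappa>3+2\sqrt2$. With $M=1$, each inequality in \eqref{e:three} fails for some design and some $F$ satisfying A1 and $b/r\le\kappa$. Over all these laws and designs, the supremum of $\CC_r(1,G)/\CC_m(1,G)$ is exactly $M(\kappa)^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
A law is new better than used in expectation if the inequality in \eqref{e:age} holds for all $t\in[0,b)$. This covers laws with increasing hazard rate, and hence all log-concave densities on $[a,b]$. Above the threshold, we claim optimality of the constant only for the middle inequality of \eqref{e:three}.
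\end{remark}

\section{Relation to the simulation study}\label{s:sim}

In Table~1 of \cite{BGO}, at $n=100$, raising the censoring rate from $10\%$ to $40\%$ multiplies the mean squared error by $1.23$ for the relative error estimator and by $1.63$ for the classical one. For the truncation rate the factors are $1.10$ and $1.22$.

The conditional law in that study is normal, with mean $m\ge10$ and variance $1$. It must be cut away from zero for $r$ to be defined. If the noise is restricted to $[-3,3]$, then $b/a\le13/7<2$ and Theorem~\ref{t:1}(i) applies. Under optimal estimation, truncation then costs $r$ at least as much as $m$ for every design. For $m=10$ it can cost more than $(13/7)^6>41$ times as much. If the law is restricted to any other compact interval of $(0,\infty)$, its density is log-concave and Theorem~\ref{t:3}(ii) applies.

For these laws, the reported advantage under censoring thus becomes a theorem for untruncated data, while the comparison under truncation goes the other way. This does not contradict the table, which compares two particular estimators at a small sample size. Our results are asymptotic, and for the weighted estimators of Remark~\ref{r:w} they cover one mechanism at a time.

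\section{Proofs}\label{s:proofs}

When no covariate appears in an expectation, $Y$ has law $F$.

\subsection*{Proof of Proposition~\ref{p:n}}

Put $g^*=\E[g(Y)\mid Z,\delta]=\delta g(Z)+(1-\delta)\tilde g(Z)$. Then
\begin{equation}\label{e:sym}
(Jg)(Y)=\E[L(Z)g^*\mid Y],\qquad \int f\,Jg\,dF=\E[L(Z)f^*g^*].
\end{equation}
Hence $J$ is symmetric and $\int g\,Jg\,dF\ge L(a)\bar G(b)\int g^2dF$.

\begin{lemma}\label{l:dual}
Under A1 and A2, $J$ is a bijection of the bounded measurable functions on $[a,b]$, and
\begin{equation}\label{e:dual}
V(\psi;L,G)=\min_{\eta}\left\{\int_a^b\frac{\big(\psi(y)-\int_0^y\eta\,dG\big)^2}{L(y)\bar G(y)}\,dF(y)+\int_0^b\frac{\eta^2\bar F}{L}\,dG\right\},
\end{equation}
where $\eta$ ranges over bounded measurable functions.
\end{lemma}

\begin{proof}
Let $(\mathcal Ag)(y)=\int_y^bL\tilde g\,dG/(L\bar G)(y)$ and $I(g)=\int_0^bL\tilde g\,dG$. Both preserve nonnegativity, and $Jg=L\bar G\,(g-\mathcal Ag)+I(g)$. By induction,
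\[
|\mathcal A^jg(y)|\le\frac{\|g\|_\infty}{j!}\left(\frac{G(b)-G(y)}{L(a)\bar G(b)}\right)^j.
\]
So $\mathcal R\psi=\sum_{j\ge0}\mathcal A^j\big(\psi/(L\bar G)\big)$ converges uniformly, and $\mathcal R1\ge0$. The equation $Jg=\psi$ is equivalent to $g=\mathcal R\psi-I(g)\mathcal R1$. It has a unique solution, determined by $I(g)=I(\mathcal R\psi)/(1+I(\mathcal R1))$.

The expression in braces equals $\E[W^2/L(Z)]$, where
\begin{equation}\label{e:W}
W=\delta\,\frac{\psi(Z)-\int_0^Z\eta\,dG}{\bar G(Z)}+(1-\delta)\eta(Z),\qquad \E[W\mid Y]=\psi(Y).
\end{equation}
For $g=J^{-1}\psi$ we have $V=\E[Wg(Y)]=\E[Wg^*]$, and also $V=\E[L(Z)g^{*2}]$ by \eqref{e:sym}. The Cauchy--Schwarz inequality gives $V\le\E[W^2/L(Z)]$. Equality holds for $\eta=L\tilde g$, since then $W=L(Z)g^*$.
\end{proof}

Write $\psi=\psi_\theta$, $V=V_\theta(L,G)>0$, $K=K_\eps$ and $\|K\|^2=\E K^2(\bx)$. Let $\theta_0$ be the value of the target at $F$. For small $\eps$, $K$ vanishes outside $\mathcal N$.

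\medskip\noindent\emph{Lower bound.} Let $g=J^{-1}\psi$, $c=\int ug\,dF/\int u\,dF$ and $v_\pm=\pm K/(V\mp cK)$. Let $P_\pm$ have density proportional to $1+v_\pm(x)g(y)$ with respect to $P_0$. On $\mathcal N$ its regression function is
\[
\theta_0+\frac{v_\pm V}{1+cv_\pm}=\theta_0\pm K.
\]
Thus $(P_\pm,L,G)$ belongs to the class for small $\eps$. Under $P_0$, \eqref{e:sym} gives
\[
\mathbf E[v_\pm g^*]=0,\qquad \mathbf E[v_\pm^2g^{*2}]=\frac{V\,\E v_\pm^2}{\alpha}\sim\frac{\|K\|^2}{\alpha V}.
\]
The likelihood ratio of one observation is therefore exactly $1+v_\pm g^*$, and $v_\pm g^*=O(\eps)$ uniformly.

Take $n$ with $n\|K\|^2/(\alpha V)\to z^2$, where $0<z<z_\beta$. Under $P_0$ the two log-likelihood ratios equal $\pm\xi-z^2/2+o_P(1)$, where $\xi=\sum_iK(\bx_i)g_i^*/V$ converges in law to $N(0,z^2)$. By Le Cam's third lemma and the Neyman--Pearson lemma, the least sum of the error probabilities of a test between $P_+$ and $P_-$ tends to $2\Pr(N(0,1)>z)>2\beta$. An estimator with the required accuracy would give the test $\hat\theta\ge\theta_0$, whose errors sum to at most $2\beta$. Hence $n_\theta(\eps,\nu)>n$ for small $\eps$.

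\medskip\noindent\emph{Upper bound.} The expression in \eqref{e:dual} is continuous in $\eta\in L^2(G)$. Fix a step function $\eta$ whose value $V_\eta$ is as close to $V$ as desired. Take $n$ with $n\|K\|^2/(\alpha V_\eta)\to z^2$, where now $z>z_\beta$. All estimates below are uniform over the class, for small $\nu$.

Let $(P,L',G')$ be the true model, with observation probability $\alpha'=\alpha+O(\nu)$. The function
\[
Q(y)=\mathbf E\one_{\{T\le y\le Z\}}=L'(y)\bar G'(y)P(Y\ge y)/\alpha'
\]
is bounded away from zero on $[a_0,b]$, and on this interval
\[
\log\frac{L'(b)}{L'(y)}=\mathbf E\frac{\one_{\{y<T\le b\}}}{Q(T)},\qquad
-\log\bar G'(y)=\mathbf E\frac{(1-\delta)\one_{\{Z\le y\}}}{Q(Z)}.
\]
Replace $Q$ and the expectations by their empirical versions. The Dvoretzky--Kiefer--Wolfowitz inequality controls the error in $Q$, and the remaining errors are empirical processes over bounded Vapnik--Chervonenkis classes. This estimates $L'/L'(b)$ and $G'$ on $[a_0,b]$ with uniform error $O_P(n^{-1/2})$.

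Let $W_i$ be \eqref{e:W} computed with $G'$, and put
\[
K_i=K(\bx_i),\qquad N_i=\frac{W_i}{L'(Z_i)},\qquad D_i=\frac{\delta_iu(Z_i)}{(L'\bar G')(Z_i)\int u\,dF}.
\]
Define $\hat\theta=\theta_0+\sum_iK_i\hat N_i/\sum_iK_i\hat D_i$, where the hats denote substitution of the estimates. The unknown factor $L'(b)$ cancels, so we may restore it in the analysis. The denominator is positive with probability tending to one, because $nP_0(K>0)\ge n\|K\|^2/\eps^2\to\infty$. As $\eta$ is a step function, the substitution changes each sum by $O_P(n^{-1/2})\sum_iK_i$. This is $o_P(1)$, since $\sqrt n\,\E K\le\sqrt n\,\|K\|\,P_0(K>0)^{1/2}\to0$.

Put $c'=\theta_P(\chi)+\eps-\theta_0=O(\nu+\eps)$ and $\xi_i=K_i(N_i-c'D_i)$. Outside an event of vanishing probability, $\hat\theta\ge\theta_P(\chi)+\eps$ means $\sum_i\xi_i+o_P(1)\ge0$. By \eqref{e:W} and the H\"older condition,
\[
\mathbf E\xi_1=\frac{\E_P\big[K(\bx)u(Y)\{\theta_P(\bx)-\theta_P(\chi)-\eps\}\big]}{\alpha'\int u\,dF}\le-(1-O(\nu))\frac{\|K\|^2}{\alpha}.
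\]
Moreover $\mathbf E\xi_1^2=(V_\eta+O(\nu+\eps))\|K\|^2/\alpha$, $|\mathbf E\xi_1|=o(\|K\|)$ and $|\xi_1|=O(\eps)$. So $\sum_i\xi_i$ has variance of order one. The Berry--Esseen theorem bounds the probability in question by $\Pr\big(N(0,1)>z(1-O(\nu))\big)+o(1)$, which is below $\beta$ for small $\nu$ and $\eps$. The other tail is treated in the same way. Let $z\downarrow z_\beta$ and $V_\eta\to V$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t:1}}

We write $V$ as a double integral and show that truncation multiplies its kernel by a function that decreases in both arguments. Put
\[
\bar H=\bar F\bar G,\qquad \gamma(y)=\int_a^y\frac{dF}{\bar F^2\bar G}.
\]
For a bounded $\psi$ with $\int\psi\,dF=0$, let $g=J^{-1}\psi$ and
\[
X=\tilde g,\qquad p=\bar H\,(X-g),\qquad \rho(y)=\int_y^b\{\psi(z)-\psi(y)\}\,dF(z),\qquad \Phi(y)=\int_y^b\bar HX\,dL.
\]

\begin{lemma}\label{l:max}
On $[a,b)$ we have, for a constant $c_0>0$,
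\begin{equation}\label{e:sys}
dX=p\,d\gamma,\qquad Lp=\rho-\Phi,\qquad \Phi(a)=-c_0X(a).
\end{equation}
If $0\le\rho\le1$, then $0\le\Phi\le1$.
\end{lemma}

\begin{proof}
The first identity follows from $d(\bar FX)=-g\,dF$. Put $N(y)=\int_0^yLX\,dG$ and $q=L\bar GX+N$. By \eqref{e:J}, $L\bar Gg+N=\psi$, so $Lp=\bar F(q-\psi)$. In the product rule for $\bar Fq=L\bar G\cdot\bar FX+\bar FN$ the terms in $dG$ cancel, leaving
\[
d(\bar Fq)=\bar HX\,dL-\psi\,dF.
\]
Integration over $[y,b]$ gives $\bar F(y)q(y)=\int_y^b\psi\,dF-\Phi(y)$, and the second identity follows. At $y=a$ we get $q(a)=-\Phi(a)$. Since $X$ is constant on $[0,a]$, we have $q(a)=c_0X(a)$ with $c_0=L(a)\bar G(a)+\int_0^aL\,dG$.

The function $\Phi$ is continuous and $\Phi(b)=0$. Suppose that $\Phi(y)<0$, and let $y_1\le y<y_2$ be the endpoints of the component of $\{\Phi<0\}$ in $[a,b]$ that contains $y$. On this component $p>0$, so $X$ is nondecreasing. Since $\Phi(y_2)=0$, we have $\int_y^{y_2}\bar HX\,dL<0$, and hence $X(y)<0$. Thus $X<0$ on $[y_1,y]$ and $\Phi(y_1)\le\Phi(y)<0$. This forces $y_1=a$, which contradicts $\Phi(a)=-c_0X(a)>0$.

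Suppose next that $\Phi(y)>1$, and take the corresponding component of $\{\Phi>1\}$. There $X$ is nonincreasing, and $\Phi(y_2)=1$ gives $X(y)>0$. Thus $X>0$ on $[y_1,y]$ and $\Phi(y_1)\ge\Phi(y)>1$. Again $y_1=a$, which contradicts $\Phi(a)=-c_0X(a)<0$.
\end{proof}

For $t\in(a,b)$ let $\psi_t(y)=\one_{\{y>t\}}/\bar F(t)-1$, and give the subscript $t$ to the associated functions. Then $\rho_t=\one_{[a,t]}$. Put $\Gamma(s,t)=\int\psi_sJ^{-1}\psi_t\,dF$.

\begin{lemma}\label{l:R}
On $\{a<s\le t<b\}$, the function $R(s,t)=\Gamma(s,t)/\gamma(s)$ is bounded, nonnegative, and nonincreasing in each argument. If $L=1$, then $R=1$.
\end{lemma}

\begin{proof}
We have $\Gamma(s,t)=X_t(s)-X_t(a)=\int_a^sp_t\,d\gamma$. So $R(s,t)$ is the $\gamma$-average of $p_t$ over $[a,s]$. On $[a,t]$, Lemma~\ref{l:max} gives $p_t=(1-\Phi_t)/L\in[0,1/L(a)]$. If $L=1$, then $\Phi_t=0$ and $p_t=1$.

For $t<t'$, apply Lemma~\ref{l:max} to $\psi_{t'}-\psi_t$, for which $\rho=\one_{(t,t']}$. This gives $\Phi_{t'}\ge\Phi_t$, so $p_{t'}\le p_t$ on $[a,t]$. Hence $R$ is nonincreasing in $t$.

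For monotonicity in $s$, we show that $p_t$ is nonincreasing on $[a,t]$. Differentiating $Lp_t=1-\Phi_t$ gives
\[
L\,dp_t=(\bar HX_t-p_t)\,dL=\bar Hg_t\,dL,
\]
so it suffices to prove $g_t\le0$ there. By Lemma~\ref{l:max}, $X_t(a)\le0$ and $X_t$ is nondecreasing on $[a,t]$. Let $y_0$ be the last point of $[a,t]$ at which $X_t\le0$. On $[a,y_0]$, the inequality $p_t\ge0$ gives $g_t\le X_t\le0$. On $(y_0,t]$ we have $X_t>0$, so $(L\bar Gg_t)(y)=-1-\int_0^yLX_t\,dG$ is nonincreasing from its nonpositive value at $y_0$.
\end{proof}

A centred, continuously differentiable $\psi$ can be written $\psi=\int_a^b\psi_t\,\bar F(t)\psi'(t)\,dt$. By the symmetry and coercivity of $J$, the kernel $\bar F(s)\bar F(t)\Gamma(s,t)$ is symmetric, bounded and continuous, and
\begin{equation}\label{e:double}
V(\psi;L,G)=2\iint_{a<s<t<b}R(s,t)\,\psi'(s)\psi'(t)\,\gamma(s)\bar F(s)\bar F(t)\,ds\,dt.
\end{equation}

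\noindent\emph{The bounds in (i).} Let $\pi$ be the probability on this triangle with density proportional to $\gamma(s)\bar F(s)\bar F(t)$, and put $f(s,t)=\psi_r'(s)\psi_r'(t)$. Since $\psi_m'=1$,
\[
\frac{\TC_r(L,G)}{\TC_m(L,G)}=\frac{\E_\pi[Rf]}{\E_\pi R\;\E_\pi f}.
\]
If $b\le2r$, then $\psi_r'$ is nonnegative and decreasing on $[a,b]$. So $f$, like $R$, is nonincreasing in each argument. Given $t$, the law of $s$ is one fixed measure restricted to $(a,t)$ and normalized, so it increases stochastically with $t$. Hence $\E_\pi[R\mid t]$ and $\E_\pi[f\mid t]$ are nonincreasing. Chebyshev's covariance inequality, used twice as in the theory of association \cite{EPW}, gives
\[
\Cov_\pi(R,f)=\E_\pi\Cov_\pi(R,f\mid t)+\Cov_\pi\big(\E_\pi[R\mid t],\E_\pi[f\mid t]\big)\ge0.
\]
This proves the lower bound, which is attained at $L=1$. Since $R\ge0$, the ratio is at most $\sup f/\inf f=\psi_r'(a)^2/\psi_r'(b)^2$, which is the upper bound.

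\medskip
For the remaining claims we record a formula and construct extremal designs. When $L=1$, \eqref{e:double} and $\rho(y)=\int_y^b\bar F(z)\psi'(z)\,dz$ give the Kaplan--Meier variance $V(\psi;1,G)=\int(\rho/\bar F)^2\bar G^{-1}dF$. For $G=0$ this is the identity $\int(\rho/\bar F)^2dF=\Var\psi(Y)$ of \cite{EJ}. Applied to $F$ conditioned on $(t,b]$, it yields $\int_t^b(\rho/\bar F)^2dF=\bar F(t)\Var(\psi(Y)\mid Y>t)$. By Fubini's theorem,
\begin{equation}\label{e:KM}
V(\psi;1,G)=\frac{\Var\psi(Y)}{\bar G(a)}+\int_a^b\bar F(t)\Var(\psi(Y)\mid Y>t)\,d(1/\bar G)(t).
\end{equation}
Put
\[
\Theta(L,G)=\frac{V_r(L,G)}{V_m(L,G)},\qquad \sigma(s,t)=\frac{\Var(\psi_r(Y)\mid s<Y\le t)}{\Var(Y\mid s<Y\le t)}.
\]
Then $\TC_r/\TC_m=\Theta(L,G)/\Theta(1,G)$. Also $\sigma(s,t)\to\psi_r'(y)^2$ when $[s,t]$ shrinks to a point $y$, because $\sigma$ is an average of squared difference quotients of $\psi_r$.

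\begin{lemma}\label{l:ext}
Let $a\le s<t\le b$. Let $L_0$ and $G_0$ be the uniform distribution functions on $[0,a/2]$ and $[a/2,s]$. Let $L_1$ and $G_1$ be continuous distribution functions such that $L_1$ vanishes exactly on $(-\infty,t]$, $G_1(t)=0$ and $G_1(b)<1$. Put
\[
L^\eps=\eps L_0+(1-\eps)L_1,\qquad G^\eps=(1-\eps)G_0+\eps G_1.
\]
Then $\Theta(L^\eps,G^\eps)\to\sigma(s,t)$ as $\eps\to0$. If $G_1(b)=0$, then also $\Theta(1,G^\eps)\to\sigma(s,b)$.
\end{lemma}

\begin{proof}
These are designs with $a_0=a/2$. We show that
\[
\eps^2V(\psi;L^\eps,G^\eps)\longrightarrow\min_c\int_s^t(\psi-c)^2dF.
\]
On $[s,t]$ we have $L^\eps\bar G^\eps=\eps^2$, and $\int_0^y\eta\,dG^\eps$ is constant there for every $\eta$. So \eqref{e:dual} gives the lower bound for each $\eps$.

For the upper bound take $\eta=c\one_{(0,s]}$ in \eqref{e:dual}. On $[a,b]$, the function $\eps^2/(L^\eps\bar G^\eps)$ is at most $1/\bar G_1(b)$, and it tends to zero outside $[s,t]$. After multiplication by $\eps^2$, the first integral thus tends to $\int_s^t(\psi-c)^2dF$, and the second is at most $\eps c^2$.

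The last claim is the case $t=b$. There $L^\eps$ is constant on $[a/2,b]$, so $\Theta(L^\eps,G^\eps)=\Theta(1,G^\eps)$.
\end{proof}

\noindent\emph{Sharpness of the upper bound in (i).} Use Lemma~\ref{l:ext} with $s=a$ and $t<b$. On $[a,b]$ we have $\bar G^\eps=\eps\bar G_1$, so $\Theta(1,G^\eps)=\Theta(1,G_1)$ by \eqref{e:KM}. The ratio of the costs tends to $\sigma(a,t)/\Theta(1,G_1)$. Take $t$ close to $a$, and choose $G_1$ so that on $[a,b]$ the measure $d(1/\bar G_1)$ has a very large mass concentrated near $b$. The numerator then approaches $\psi_r'(a)^2$, and by \eqref{e:KM} the denominator approaches $\psi_r'(b)^2$.

\medskip\noindent\emph{Proof of (ii).} Use Lemma~\ref{l:ext} with $s=2r$ and $G_1(b)=0$. The ratio of the costs tends to $\sigma(2r,t)/\sigma(2r,b)$. The denominator is positive, because $\psi_r$ is strictly decreasing on $[2r,b]$. As $t\downarrow2r$, the numerator tends to $\psi_r'(2r)^2=0$. \hfill$\square$

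\subsection*{Proof of Theorem~\ref{t:2}}

We have $\CC_r/\CC_m=\Theta(L,G)/\Theta(L,0)$. Use Lemma~\ref{l:ext} with $s=a$, so that $\Theta(L^\eps,G^\eps)\to\sigma(a,t)$. Since $V(\psi;L,0)=\int\psi^2L^{-1}dF$, dominated convergence gives
\[
\Theta(L^\eps,0)\longrightarrow\frac{\int_a^t\psi_r^2\,dF}{\int_a^t\psi_m^2\,dF}.
\]
As $t\downarrow a$, the quotient of these two limits tends to $\{\psi_r'(a)(m-a)/\psi_r(a)\}^2$, which is the stated bound. It exceeds $1$ because $a<r<m$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t:3}}

The costs do not change if the time unit is changed or an influence function is multiplied by a constant. We may thus take $r=1$ and replace $\psi_r$ by $\psi(y)=(y-1)/y^2$.

Fix $t\in(a,b)$. The subscripts $A$ and $B$ denote conditioning on $A=\{Y\le t\}$ and $B=\{Y>t\}$. Put
\[
\lambda=\frac{\E_B\psi-\E_A\psi}{\E_BY-\E_AY}.
\]
It is positive, because $\psi$ is centred and changes sign once, from negative to positive.

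\begin{lemma}\label{l:slope}
Let $M=M(b)$, or let $M=1$ if \eqref{e:age} holds. Then
\[
\Var_A\psi\ge\lambda^2\Var_AY,\qquad \Var_B\psi\le M^2\lambda^2\Var_BY.
\]
\end{lemma}

\begin{proof}
Let $e(y)=\psi(y)-\lambda(y-m)$. It is centred and $\E_Ae=\E_Be$, so both conditional means vanish. The cubic $y^2e(y)=y-1-\lambda y^2(y-m)$ is positive near $-\infty$, negative at $0$, positive at $1$ and at $m$, and negative near $+\infty$. Hence $e$ has exactly two positive zeros, $y_1<1$ and $y_2>m$. It is positive between them and negative elsewhere on $(0,\infty)$. The vanishing of the two conditional means forces
\[
y_1<t<y_2<b.
\]
On $A$ we have $e(Y)(Y-y_1)\ge0$. Therefore $\Cov_A(\psi,Y)\ge\lambda\Var_AY$, and the Cauchy--Schwarz inequality gives the first claim.

For the second claim consider the slope
\[
D(y)=\frac{\psi(y)-\psi(y_2)}{y-y_2}=\frac{y+y_2-yy_2}{y^2y_2^2}.
\]
Since $e(y)=(D(y)-\lambda)(y-y_2)$, the signs of $e$ show that $D\le\lambda$ on $B$. We prove below that
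\begin{equation}\label{e:D}
D\ge-M\lambda\quad\text{on }B.
\end{equation}
Granting this, and using $\E_Be=0$,
\[
\Cov_B(\psi-\lambda Y,\ \psi+M\lambda Y)=\E_B\big[(D-\lambda)(D+M\lambda)(Y-y_2)^2\big]\le0.
\]
Let $s_\psi$ and $s_Y$ be the standard deviations on $B$. As $M\ge1$ and $\Cov_B(\psi,Y)\ge-s_\psi s_Y$, the left side is at least $(s_\psi-M\lambda s_Y)(s_\psi+\lambda s_Y)$. Hence $s_\psi\le M\lambda s_Y$.

It remains to prove \eqref{e:D}. From $e(y_2)=0$ and $m>1$,
\[
\lambda=\frac{y_2-1}{y_2^2\,(y_2-m)}\ge\frac1{y_2^2}.
\]
Maximizing a quadratic in $1/y$ gives
\[
-y_2^2D(y)=\frac{y_2-1}{y}-\frac{y_2}{y^2}\le\frac{(y_2-1)^2}{4y_2}\le M(b).
\]
This proves \eqref{e:D} with $M=M(b)$.

Now assume \eqref{e:age} and put $t'=\max(4,t)$. We have $yy_2-y-y_2\le(y-1)(y_2-1)$ and $\psi(y)\le\min(1/4,1/y)$. So on $B$,
\[
-\frac{D(y)}{\lambda}\le\psi(y)(y_2-m)\le\frac{y_2-m}{t'}.
\]
It suffices to show that $y_2\le t'+m$, and we may assume $y_2>t'$. Then $e\ge0$ on $(t,t']$, so $\E[e(Y)\mid Y>t']\le0$. The function $e$ is convex on $[3,\infty)$, and Jensen's inequality gives $e(\E[Y\mid Y>t'])\le0$. Since this conditional mean exceeds $y_1$, we conclude that $y_2\le\E[Y\mid Y>t']\le t'+m$.
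\end{proof}

\noindent\emph{Proof of (i) and (ii).} Define
\[
w_\theta(t)=\frac{\int_a^t\psi_\theta^2\,dF}{\Var\psi_\theta},\qquad v_\theta(t)=\frac{\bar F(t)\Var_B\psi_\theta}{\Var\psi_\theta}.
\]
For a centred $f$ and $\Delta=\E_Bf-\E_Af$,
\begin{equation}\label{e:split}
\int_a^tf^2dF=F(t)\{\Var_Af+\bar F(t)^2\Delta^2\},\qquad
\int_t^bf^2dF=\bar F(t)\{\Var_Bf+F(t)^2\Delta^2\}.
\end{equation}
Pass from $f=\psi_m$ to $f=\psi/\lambda$. Then $\Delta$ is unchanged. By Lemma~\ref{l:slope}, $\Var_Af$ does not decrease and $\Var_Bf$ is multiplied by at most $M^2$. Since $x/(x+y)$ increases in $x$ and decreases in $y$, we obtain
\begin{equation}\label{e:shares}
w_r\ge M^{-2}w_m,\qquad v_r\le M^2v_m,\qquad 1-w_r\le M^2(1-w_m).
\end{equation}
By Fubini's theorem and \eqref{e:KM},
\begin{equation}\label{e:mix}
\begin{aligned}
\TC_\theta(L,0)/\alpha&=1/L(b)+\textstyle\int_a^bw_\theta\,d(-1/L),\\
\CC_\theta(1,G)&=1/\bar G(a)+\textstyle\int_a^bv_\theta\,d(1/\bar G),\\
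\CC^w_\theta(1,G)&=1/\bar G(a)+\textstyle\int_a^b(1-w_\theta)\,d(1/\bar G).
\end{aligned}
\end{equation}
The integrating measures are nonnegative, so \eqref{e:shares} implies \eqref{e:three}.

\medskip\noindent\emph{Proof of (iii).} Fix $z\in(3+2\sqrt2,\kappa)$ and put $y=2z/(z-1)\in(2,z)$. Consider first the law with masses $1-q$, $q^2$ and $q(1-q)$ at $x$, $y$ and $z$. Here $x\in(0,1)$ is chosen so that $\psi$ is centred, that is, $r=1$. This is possible because $\psi$ increases from $-\infty$ to $0$ on $(0,1]$. Take $t=1$.

As $q\to0$, we have $x\to1$, $\E_BY-\E_AY\to z-1$, $\lambda\to z^{-2}$ and $\Var_BY\to0$. Since $yz-y-z=z$,
\[
\frac{\Var_B\psi}{\lambda^2\Var_BY}=\left(\frac{yz-y-z}{\lambda y^2z^2}\right)^2\longrightarrow\left(\frac z{y^2}\right)^2=M(z)^2>1.
\]
The variances on $A$ vanish, so \eqref{e:split} gives
\[
v_\theta=\frac{\Var_B\psi_\theta}{\Var_B\psi_\theta+(1-q)\Delta^2},\qquad w_\theta=q\,(1-v_\theta),
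\]
with $\Delta$ computed for $\psi_\theta$. Hence $v_r/v_m\to M(z)^2$, and $w_r<w_m$ for small $q$.

Fix such a $q$ and approximate this law weakly by continuous laws with support $[x,z]$. The point $t=1$ is not an atom, so $r$, $v_\theta(1)$ and $w_\theta(1)$ all converge. In particular $b/r\le\kappa$ eventually. For these laws $v_\theta$ and $w_\theta$ are continuous in $t$.

Finally choose $L$ or $G$ so that $d(-1/L)$ or $d(1/\bar G)$ has, on $[x,z]$, a very large mass concentrated near $t=1$. By \eqref{e:mix}, the three ratios in \eqref{e:three} come arbitrarily close to $w_r/w_m$, $v_r/v_m$ and $(1-w_r)/(1-w_m)$. The first is below $1$ and the other two are above $1$. Letting $q\to0$ and then $z\uparrow\kappa$ shows that the supremum of the middle ratio is at least $M(\kappa)^2$. Part (i) gives the reverse inequality. \hfill$\square$

\end{document}
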